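# Adaptive Weights Absorb Selection Bias: Dimension-free Refitting after Lasso Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-step Screening Procedure (MSP) of Yang, Zhu and George runs a Lasso and then refits the surviving variables on the same data with weights $\lambda/|\hat\beta_j|$. The refits are tuned with $\log n$ instead of $\log p$, as if the survivors had been chosen before the noise was drawn. We ask whether this is legitimate. For Gaussian errors it is, because of the weights. Given the Lasso's active set and signs, the selection bias of the $j$th score, multiplied by $|\hat\beta_j|/\sigma^2$, is stochastically smaller than a standard exponential variable. This holds for every design, mean vector and Lasso penalty. It yields an oracle inequality for the adaptive Lasso with leading constant one, no design condition and no dependence on $p$. The worst-case threshold for $\lambda$ is $(1+o(1))\sigma^2\log n$. The phenomenon does not extend to subgaussian errors: on one explicit design, MSP is sign consistent under Gaussian errors and inconsistent under Rademacher errors.

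## 1 Introduction

A common route to sparse recovery is to screen with the Lasso (Tibshirani, 1996) and then refit the selected variables. The adaptive Lasso (Zou, 2006) with a Lasso pilot and its multi-step version (Bühlmann and Meier, 2008) work in this way. Screening leaves at most $n$ of the $p$ variables, so one might hope that the refit faces a problem of dimension $n$. But the survivors were chosen partly for their correlation with the noise. Their scores $X_j^T\epsilon$ can be far larger than the $\sigma(n\log n)^{1/2}$ expected of $n$ fixed variables.

Existing theory handles this in two ways. One is to bound all $p$ scores and tune every stage with $\log p$, as in Zhang (2010), van de Geer et al. (2011) and Fan et al. (2014). The other is to screen and refit on different observations (Wasserman and Roeder, 2009).

Yang et al. (2018) do neither. Their MSP reuses the data, allows $\log p$ to be a power of $n$, and has a refitting penalty and an error bound that involve only $\log n$. This raises a question that we have not found in the literature: *can a refit on the same data be tuned and analyzed without reference to the number of variables screened?* Our answer has four parts.

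1. The selection bias of the Lasso is dominated, coordinate by coordinate, by adaptive Lasso weights with $\lambda$ of order $\sigma^2\log n$. The remaining noise is subgaussian, as for a fixed model (Theorem 1).
2. The second step of MSP therefore satisfies an oracle inequality free of $p$, for every design (Theorem 2). Under a restricted eigenvalue condition, a variant attains the rate $(q\log n/n)^{1/2}$ for $q$-sparse signals whenever the Lasso keeps the relevant variables above the noise level.
3. Under the conditions of Yang et al., MSP finds the true signs at its third step (Theorem 3).
4. The factor $\log n$ and the reciprocal shape of the weights are necessary (Theorem 4). Gaussian errors cannot be replaced by subgaussian ones (Theorem 5).

Section 2 describes the setting and related work. Section 3 states the guarantees, and Section 4 gives two designs that mark their limits. All proofs are in the Supplementary Material at the end.

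## 2 Method

Let
$$y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $\mu\in\mathbb R^n$ is arbitrary. Let $X$ be any fixed $n\times p$ matrix with $\|X_j\|^2=n$ for all $j$. We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the coordinatewise product and $P_B$ for the projection onto the span of $X_B$.

For a nonrandom $\lambda_0>0$, the screening step is
$$\hat\beta^{[1]}\in\arg\min_b\Big\{\tfrac12\|y-Xb\|^2+\lambda_0\|b\|_1\Big\}.$$
If there are several minimizers, we take the one for which $(|b_1|,\dots,|b_p|)$ is lexicographically smallest. Let $A$ be its support, and for $j\in A$ put
$$s_j=\operatorname{sign}(\hat\beta^{[1]}_j),\qquad t_j=|\hat\beta^{[1]}_j|.$$

A *refit* on $D\subseteq A$ with positive weights $w_j$ is
$$\tilde\beta=\arg\min_{\operatorname{supp}(b)\subseteq D}\Big\{\tfrac12\|y-Xb\|^2+\sum_{j\in D}w_j|b_j|\Big\}.\tag{1}$$
It is unique by Proposition 1 below. MSP defines $\hat\beta^{[k+1]}$ as the refit on the support of $\hat\beta^{[k]}$ with weights $\lambda/|\hat\beta^{[k]}_j|$. In particular, $\hat\beta^{[2]}$ is the adaptive Lasso.

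Let $P^*$ and $E^*$ denote probability and expectation given $(A,s)$. A refit depends on the noise $\epsilon$ through $P_A\epsilon$, which we split as
$$P_A\epsilon=\nu+\xi,\qquad \nu=E^*(P_A\epsilon).$$
We call $X_j^T\nu$ the *selection bias* of the $j$th score. It would vanish if screening used independent data. It depends on the unknown $\mu$, but we shall bound it by the observable quantity $1/t_j$.

### 2.1 Relationship to other methods

The closest analysis of $\hat\beta^{[2]}$ is that of van de Geer et al. (2011). In our normalization they require $\lambda\gtrsim\sigma^2\log p$. They obtain squared prediction error of order $\sigma^2q\log p$, multiplied by restricted and sparse eigenvalue factors. Multi-stage methods can remove $\log p$ from the error when signals are strong and eigenvalue conditions hold (Zhang, 2010; Fan et al., 2014, 2018), but they are still tuned against all $p$ scores. Other refits of the Lasso are studied by Belloni and Chernozhukov (2013), Chzhen et al. (2019) and Liu (2026). We know of no earlier oracle inequality for a same-data adaptive Lasso in which both the tuning and the remainder are free of $p$ for every design.

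Our tools come from selective inference. Zhou (2014) and Lee et al. (2016) showed that conditioning on $(A,s)$ gives a truncated normal law. Tallis (1961) expressed the mean of such a law through its marginal densities at the boundary. We combine these facts with log-concavity to obtain a bound that matches the adaptive Lasso penalty.

Two earlier ideas are related in spirit. The covariance statistic of Lockhart et al. (2014) multiplies a score by a fitted coefficient and has an exponential null limit. Panigrahi and Taylor (2023) approximate the selection bias of a randomized Lasso using a barrier function. Our bound is nonasymptotic and needs neither a null hypothesis nor randomization.

## 3 Theoretical results

Fix $\delta\in(0,1)$, and put $\ell=\log(4n/\delta)$ and $G=X_A^TX_A$. Only Corollaries 2 and 4 and Theorem 3 use the following conditions.

**(C.1)** Sparse model: $\mu=X\beta$, where $\beta$ has support $S$ of size $q\ge1$. We write $\beta_{\min}=\min_{j\in S}|\beta_j|$.

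**(C.2)** Restricted eigenvalue condition: for some $\kappa>0$, $\|Xv\|^2\ge n\kappa\|v\|^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$. Necessarily $\kappa\le1$.

We begin with the known conditional law, in a form that does not require the Lasso solution to be unique.

**Proposition 1.** *The matrix $X_A$ has full column rank. Given $(A,s)$ with $A\ne\emptyset$, we have $P_A\epsilon=z(t)$, where*
$$z(t)=X_A(s\circ t)+\lambda_0X_AG^{-1}s-P_A\mu,$$
*and $t$ has density proportional to $\exp\{-\|z(t)\|^2/(2\sigma^2)\}$ on $(0,\infty)^A$.*

**Theorem 1.** *For every $X$, $\mu$ and $\lambda_0$, and every value of $(A,s)$ with positive probability:*

*(i) $E^*\exp(\theta^T\xi)\le\exp(\sigma^2\|\theta\|^2/2)$ for all $\theta\in\mathbb R^n$.*

*(ii) For every $j\in A$, we have $s_jX_j^T\nu\ge0$ and*
$$P^*\Big(|X_j^T\nu|>\frac{\sigma^2x}{t_j}\Big)\le e^{-x}\qquad\text{for all }x\ge0.$$

*(iii) For every $j\in A$, $E^*(\hat\beta^{[1]}_jX_j^T\epsilon)=\sigma^2$.*

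REMARK 1. By (ii), a variable with a large selection bias must have a small Lasso coefficient. Part (iii) says that each selected variable fits, on average, exactly one unit of noise, however many competitors it had. Summing (iii) recovers the degrees of freedom formula of Zou et al. (2007).

**Corollary 1.** *The event*
$$\Omega=\Big\{\max_{j\in A}t_j|X_j^T\nu|\le\sigma^2\ell\Big\}\cap\Big\{\|P_B\xi\|^2\le4\sigma^2|B|\ell\ \text{ for all }B\subseteq A\Big\}$$
*satisfies $P^*(\Omega)\ge1-\delta$. On $\Omega$,*
$$|X_j^T\epsilon|\le\frac{\sigma^2\ell}{t_j}+2\sigma\sqrt{n\ell}\qquad(j\in A).\tag{2}$$
*Moreover, on $\Omega$, for all $v$ supported on $A$ and all $J\subseteq A$,*
$$|\epsilon^TXv|\le\sigma^2\ell\sum_{j\in A}\frac{|v_j|}{t_j}+\sigma\sqrt{8\ell}\Big(\sqrt{|J|}\,\|Xv\|+\sqrt n\,\|v_{A\setminus J}\|_1\Big).\tag{3}$$

We now give the oracle inequality.

**Theorem 2.** *On $\Omega$, every refit (1) with $w_j\ge2\sigma^2\ell/t_j$ for all $j\in D$ satisfies*
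$$\|X\tilde\beta-\mu\|^2\le\min_{\operatorname{supp}(b)\subseteq D}\Big\{\|Xb-\mu\|^2+4\sum_{j\in D}w_j|b_j|\Big\}+8\sigma^2\ell\,\#\{j\in D:w_j<\sigma\sqrt{32n\ell}\}.$$
*Here $D$ and $w$ may depend on the data in any way. In particular, for MSP with $\lambda=2\sigma^2\ell$,*
$$\|X\hat\beta^{[2]}-\mu\|^2\le\min_{c\in\mathbb R^p}\Big\{\|X(c\circ\hat\beta^{[1]})-\mu\|^2+8\sigma^2\ell\,(\|c\|_1+N)\Big\},\tag{4}$$
*where $N=\#\{j\in A:t_j>\sigma\sqrt{\ell/(8n)}\}$.*

REMARK 2. The oracle in (4) is a garrote (Breiman, 1995) built on the Lasso fit, and $N$ is observable. If $\mu=X\beta$ is $q$-sparse and the Lasso keeps at least a fraction $1/M$ of the magnitude of each nonzero coefficient, the error is at most $8\sigma^2(Mq+N)\ell$. Nothing is assumed about $p$ or the correlations, and $\lambda_0$ may lie far below the noise level.

REMARK 3. Theorem 2 covers step $k+1$ of MSP whenever $|\hat\beta^{[k]}_j|\le\lambda t_j/(2\sigma^2\ell)$ for all $j\in A$. This can be checked from the output, or enforced by never letting a weight drop below $2\sigma^2\ell/t_j$. Without it we make no design-free claim about later steps.

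REMARK 4. If $\lambda_0$ is chosen from $L$ prespecified values by any rule, such as cross-validation, a union bound gives the conclusions on $\Omega$ with unconditional probability $1-\delta$ and $\ell=\log(4nL/\delta)$.

Putting a floor under the weights removes $N$ and gives an estimation bound.

**Corollary 2.** *Let $\tilde\beta$ be the refit on $A$ with $w_j=\max\{8\sigma\sqrt{n\ell},\,4\sigma^2\ell/t_j\}$. The following hold on $\Omega$.*

*(a) If $\mu=0$, then $\tilde\beta=0$.*

*(b) If (C.1) and (C.2) hold and $\min_{j\in S}|\hat\beta^{[1]}_j|\ge\frac\sigma2\sqrt{\ell/n}$, then*
$$\|\tilde\beta-\beta\|\le\frac{12\sigma}{\kappa}\Big(\frac{q\ell}{n}\Big)^{1/2}.$$

REMARK 5. Part (b) allows irrelevant variables to have much larger Lasso coefficients than relevant ones, in which case no thresholding of the Lasso recovers $S$. There is no conflict with the minimax rate $\{q\log(p/q)/n\}^{1/2}$. The whole cost of $p$ lies in the probability that screening succeeds.

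The same event gives confidence intervals after any further selection within $A$, including selection by MSP.

**Corollary 3.** *On $\Omega$, for all $B\subseteq A$ and $j\in B$, with $\Theta=(X_B^TX_B)^{-1}$,*
$$\big|(\Theta X_B^Ty)_j-(\Theta X_B^T\mu)_j\big|\le2\sigma\sqrt{|B|\,\ell\,\Theta_{jj}}+\sigma^2\ell\sum_{i\in B}\frac{|\Theta_{ji}|}{t_i}.$$

REMARK 6. The targets are the submodel coefficients of Berk et al. (2013). Here coverage holds given $(A,s)$, and the width involves only the retained variables.

We next follow the unmodified MSP through all of its steps.

**Theorem 3.** *Suppose (C.1) and (C.2) hold, $0<\Delta\le\beta_{\min}/2$, and*
$$\max\Big\{8\sigma\sqrt{n\ell}\,\Delta,\ \frac{40\sigma^2q\ell}{\kappa^{3/2}}\Big\}\le\lambda\le\frac{n\kappa^{3/2}\beta_{\min}^2}{50q}.\tag{5}$$
*On $\Omega\cap\{\|\hat\beta^{[1]}-\beta\|_\infty\le\Delta\}$, the iterates converge. The limit and all iterates with $k\ge3$ have the sign vector of $\beta$. For all $k\ge2$,*
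$$\|\hat\beta^{[k]}-\beta\|\le\frac{\sqrt q}{\kappa}\Big(2\sigma\sqrt{\frac\ell n}+\frac{5\lambda}{2n\beta_{\min}}\Big).$$

**Corollary 4.** *Suppose (C.1) and (C.2) hold with $\sigma$ and $\kappa$ fixed. Let $\lambda_0=4\sigma\sqrt{n\log p}$, $\lambda=4\sigma\sqrt{n\log n}$ and $b_0=\min(1,\beta_{\min})$, and assume*
$$q\big(\log p+\sqrt{n\log n}\big)=o(nb_0^2).$$
*For large $n$, with probability at least $1-1/n-1/p$, MSP has the correct signs from its third step on, and its error is $O\{b_0^{-1}(q\log n/n)^{1/2}\}$.*

REMARK 7. Theorem 1 of Yang et al. (2018) uses these penalties. It assumes $\log p=O(n^{c_1})$, $q=O(n^{c_2})$ and $n\beta_{\min}^2\gtrsim n^{c_3}$, with $\max\{c_1+c_2,(1+3c_2)/2\}<c_3<1$. Corollary 4 covers this range and lowers $(1+3c_2)/2$ to $1/2+c_2$. We have not seen their supplementary proofs and do not use them. Theorem 5 shows that subgaussian tail bounds alone cannot establish the result when $c_1>1/2$.

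## 4 Two extremal designs

### 4.1 Sharpness of the weights

**Theorem 4.** *Let $d=d_n\to\infty$ with $d\le n$, and let $\mu=0$. There are designs of rank $d$ such that, for any $0<\lambda_0=o(\sigma\sqrt{nd})$,*
$$s_jX_j^T\epsilon=(1+o_P(1))\,\sigma\sqrt{nd}\ \text{ uniformly in }j\in A,\qquad\max_{j\in A}t_j=(1+o_P(1))\frac{\sigma\log d}{\sqrt{nd}}.$$
*Hence, for fixed $\eta\in(0,1)$, $P(\hat\beta^{[2]}=0)$ tends to one if $\lambda\ge(1+\eta)\sigma^2\log d$, and to zero if $\lambda\le(1-\eta)\sigma^2\log d$.*

REMARK 8. With $d=n$, every selected score is of order $\sigma n$. Thus the first term of (2) is needed, and its constant cannot be reduced.

More generally, consider a refit with weights $w(t_j)$, where $w$ is nonincreasing. To return zero here with nonvanishing probability, it must satisfy
$$t\,w(t)\ge(1-\eta)^2\sigma^2\log d\qquad\text{at }t=(1-\eta)\sigma(\log d)/\sqrt{nd}.$$
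Varying $d$ shows that the reciprocal shape is forced over this range of $t$. Bounded weights, such as those of SCAD, MCP or Capped-$l_1$, would have to reach order $\sigma n$.

### 4.2 Necessity of the error assumption

**Theorem 5.** *Fix $c_1\in(1/2,1)$. There are centered, standardized designs with $p\le\exp(n^{c_1})$ and $\log p\sim n^{c_1}$ that satisfy (C.1) and (C.2) with $q=1$, $\beta_{\min}=1$ and fixed $\kappa$, and have the following property. Let the errors be independent Rademacher variables, $\lambda_0=4\sqrt{n\log p}$ and $\lambda=o(\log p)$. With probability tending to one, some irrelevant variable has coefficient at least $\sqrt{\log p/n}$ in every iterate $\hat\beta^{[k]}$, $k\ge2$.*

REMARK 9. The choice $\lambda=4\sqrt{n\log n}$ is $o(\log p)$. With the same design and penalties but standard Gaussian errors, MSP is sign consistent by Corollary 4. So the subgaussian extension in Remark 5 of Yang et al. (2018) does not hold for their Theorem 1 when $c_1>1/2$. A single column can match discrete noise exactly and so fit many units of it, which Theorem 1(iii) rules out on average for Gaussian noise.

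## SUPPLEMENTARY MATERIAL

We use two published facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, a log-concave density on the line has a log-concave survival function.
- A normal law with covariance $\sigma^2I$, conditioned on a convex set of positive measure, has covariance at most $\sigma^2I$ (Brascamp and Lieb, 1976).

### Proof of Proposition 1

All Lasso solutions have the same residual $r$. Put $g=X^Tr/\lambda_0$. By the optimality conditions, $\|g\|_\infty\le1$ and the solution set is
$$\{b:Xb=y-r,\ |b_j|=g_jb_j\text{ for all }j\}.$$
On this compact convex set, $(|b_j|)_j=g\circ b$ is a linear and injective function of $b$. The lexicographic minimizer is therefore unique.

Suppose $h\ne0$ is supported on $A$ and $Xh=0$. For small $\eta$, both $\hat\beta^{[1]}\pm\eta h$ are solutions, and one is lexicographically smaller than $\hat\beta^{[1]}$. This is impossible, so $X_A$ has full column rank.

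Now let $b'$ have the same support and signs as $\hat\beta^{[1]}$, and put $y'=Xb'+r$. Then $b'$ is a Lasso solution for $y'$, with residual $r$. Suppose $b'+h$ were a lexicographically smaller one. Then $Xh=0$, $|h_j|=g_jh_j$ for $j\notin A$, and $g\circ h$ is lexicographically negative. For small $\eta>0$, $\hat\beta^{[1]}+\eta h$ would be a smaller solution for $y$, a contradiction. Hence $y'$ yields the same $(A,s)$.

For fixed $(A,s)$, define $t(y)=s\circ G^{-1}(X_A^Ty-\lambda_0s)$. This is an invertible affine function of $P_Ay$, and it equals $t$ on the selection event. By the previous paragraph, that event has the form
$$\{t(y)\in(0,\infty)^A\}\cap\{(I-P_A)y\in\mathcal B\}$$
for some set $\mathcal B$. The two Gaussian projections are independent, and $P_A\epsilon=z(t(y))$. This gives the stated density. ∎

### Proof of Theorem 1

(i) By Proposition 1, $P_A\epsilon$ is an isotropic normal vector in the span of $X_A$, conditioned on a convex set. Every exponential tilt of this law has the same form, and so has covariance at most $\sigma^2I$. The cumulant generating function of $\xi$ therefore has Hessian at most $\sigma^2I$. Its value and gradient vanish at zero, which proves (i).

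(ii) Let $f$ be the conditional density of $t$ and $f_j$ its $j$th marginal, both extended continuously to the boundary. Since $\partial z/\partial t_j=s_jX_j$,
$$s_jX_j^Tz(t)\,f(t)=-\sigma^2\,\partial_jf(t).\tag{6}$$
Integrating over the orthant gives
$$s_jX_j^T\nu=\sigma^2f_j(0)>0.$$
The function $u\mapsto\log P^*(t_j>u)$ is concave. It vanishes at zero, where its right derivative is $-f_j(0)$. Thus
$$P^*(t_j>u)\le e^{-f_j(0)u}.$$
Taking $u=x/f_j(0)$ proves (ii).

(iii) Multiply (6) by $t_j$ and integrate by parts. The boundary terms vanish. ∎

### Proof of Corollary 1

We may assume $A\neq\emptyset$. Since $|A|\le n$, Theorem 1(ii) shows that the first part of $\Omega$ fails with conditional probability at most $ne^{-\ell}=\delta/4$.

Let $\gamma\sim N(0,I_n)$ be independent of the data. For fixed $B\subseteq A$, Theorem 1(i) gives
$$E^*e^{\|P_B\xi\|^2/(4\sigma^2)}=E_\gamma E^*e^{\gamma^TP_B\xi/(\sqrt2\sigma)}\le E_\gamma e^{\|P_B\gamma\|^2/4}=2^{|B|/2}.$$
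By Markov's inequality, the second part of $\Omega$ fails with conditional probability at most
$$\sum_{\emptyset\ne B\subseteq A}(\sqrt2e^{-\ell})^{|B|}\le e^{\sqrt2\delta/4}-1\le\delta/2.$$
Hence $P^*(\Omega)\ge1-\delta$. Taking $B=\{j\}$ gives (2), and (2) gives (3) when $J=\emptyset$.

For $m=|J|\ge1$ we use Maurey's sampling argument (Pisier, 1981), with the data held fixed. Put $u=v_{A\setminus J}$. Let $u'$ be the average of $m$ independent vectors, each equal to $\|u\|_1\operatorname{sign}(u_j)$ times the $j$th basis vector with probability $|u_j|/\|u\|_1$. If $u=0$, put $u'=0$. Then
$$Eu'=u,\qquad E\|X(u'-u)\|^2\le n\|u\|_1^2/m.$$
The vector $v_J+u'$ has at most $2m$ nonzero entries. So on $\Omega$,
$$|\xi^TXv|\le E|\xi^TX(v_J+u')|\le\sigma\sqrt{8m\ell}\,\Big(\|Xv\|+\sqrt{n/m}\,\|u\|_1\Big).$$
Adding $|\nu^TXv|\le\sigma^2\ell\sum_j|v_j|/t_j$ proves (3). ∎

### Proof of Theorem 2

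Let $b$ be supported on $D$, and put $v=\tilde\beta-b$. The optimality conditions for (1) imply
$$(X\tilde\beta-\mu)^TXv\le\epsilon^TXv+\sum_{j\in D}w_j(|b_j|-|\tilde\beta_j|).\tag{7}$$
Twice the left side equals $\|X\tilde\beta-\mu\|^2-\|Xb-\mu\|^2+\|Xv\|^2$.

Apply (3) with $J=\{j\in D:w_j<\sigma\sqrt{32n\ell}\}$. Its first and last terms are each at most $\frac12\sum_jw_j|v_j|$. Therefore
$$2\epsilon^TXv\le2\sum_jw_j|v_j|+2\sigma\sqrt{8\ell|J|}\,\|Xv\|\le2\sum_jw_j|v_j|+8\sigma^2\ell|J|+\|Xv\|^2.$$
Substitute this in (7) and use $|v_j|+|b_j|-|\tilde\beta_j|\le2|b_j|$. This proves the first claim. For (4), take $D=A$, $w_j=2\sigma^2\ell/t_j$ and $b=c\circ\hat\beta^{[1]}$. ∎

### Proofs of Corollaries 2 and 3

For the weights of Corollary 2, (2) gives $|X_j^T\epsilon|\le w_j/2$ on $A$. If $\mu=0$, the zero vector therefore satisfies the optimality conditions. This proves (a).

In (b), put $\bar w=8\sigma\sqrt{n\ell}$. We have $S\subseteq A$, $w_j=\bar w$ on $S$, and $w_j\ge\bar w$ on $A\setminus S$. With $b=\beta$, (7) gives
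$$\|Xv\|^2\le\tfrac32\bar w\|v_S\|_1-\tfrac12\bar w\|v_{S^c}\|_1.\tag{8}$$
Thus (C.2) applies to $v$, and $n\kappa\|v\|^2\le\frac32\bar w\sqrt q\,\|v\|$. This proves (b).

For Corollary 3, write $\Theta X_B^T\epsilon=\Theta X_B^T\xi+\Theta X_B^T\nu$. The $j$th coordinate of the first term is at most $\Theta_{jj}^{1/2}\|P_B\xi\|$ in absolute value. That of the second is at most $\sum_{i\in B}|\Theta_{ji}||X_i^T\nu|$. Now use the definition of $\Omega$. ∎

### Proof of Theorem 3

Put $\rho=2\sigma\sqrt{n\ell}+5\lambda/(2\beta_{\min})$. From (5), we have $\lambda\ge4\sigma^2\ell$, $\rho\le3\lambda/(2\Delta)$ and
$$\frac{2\rho^2q}{n\kappa^{3/2}}\le\frac{16\sigma^2q\ell}{\kappa^{3/2}}+\frac{25\lambda^2q}{n\kappa^{3/2}\beta_{\min}^2}\le0.9\lambda.\tag{9}$$

*Induction.* We show that for all $k$,
$$|\hat\beta^{[k]}_j-\beta_j|\le\beta_{\min}/2\quad(j\in S),\qquad|\hat\beta^{[k]}_j|\le|\hat\beta^{[1]}_j|\quad(j\notin S).\tag{10}$$
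This holds for $k=1$. Assume it for $k$. Let $F=\operatorname{supp}(\hat\beta^{[k]})\setminus S$, $w_j=\lambda/|\hat\beta^{[k]}_j|$ and $v=\hat\beta^{[k+1]}-\beta$.

For $j\in F$ we have $w_j\ge\lambda/t_j\ge\lambda/\Delta$, so (2) gives $|X_j^T\epsilon|\le w_j/2$. For $j\in S$, (2) gives $|X_j^T\epsilon|+w_j\le\rho$. Hence (7), with $b=\beta$, yields
$$\|Xv\|^2+\tfrac12\sum_{j\in F}w_j|v_j|\le\rho\|v_S\|_1.$$
Since $\rho\le3\lambda/(2\Delta)$, condition (C.2) applies to $v$. It follows that
$$\|v\|\le\frac{\rho\sqrt q}{n\kappa},\qquad\|Xv\|^2+\frac\lambda2\sum_{j\in F}\frac{|\hat\beta^{[k+1]}_j|}{|\hat\beta^{[k]}_j|}\le\frac{\rho^2q}{n\kappa}.\tag{11}$$
By (9), each ratio in the sum is less than one, and $\|v\|\le\lambda/(2\rho)\le\beta_{\min}/5$. This proves (10) for $k+1$. The first inequality of (11) is the stated error bound.

*Deletion at the third step.* Suppose $j\notin S$ and $\hat\beta^{[3]}_j\ne0$. Take $k=2$ above. The optimality condition gives
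$$w_j=|X_j^T(\epsilon-Xv)|\le w_j/2+\sqrt n\,\|Xv\|,$$
so $w_j\le2\rho\sqrt{q/\kappa}$ by (11). Also $|\hat\beta^{[2]}_j|\le\rho\sqrt q/(n\kappa)$, by (11) with $k=1$. Thus
$$\lambda=w_j|\hat\beta^{[2]}_j|\le\frac{2\rho^2q}{n\kappa^{3/2}},$$
contradicting (9). The supports are nested, so by (10) the signs are correct for all $k\ge3$.

*Convergence.* For $k\ge3$,
$$\hat\beta^{[k+1]}_S=(X_S^TX_S)^{-1}\big(X_S^Ty-\lambda/\hat\beta^{[k]}_S\big),$$
where the reciprocal is coordinatewise. By (10) and (C.2), successive differences contract by a factor at most $4\lambda/(n\kappa\beta_{\min}^2)<1$. The iterates converge, and (10) passes to the limit. ∎

### Proof of Corollary 4

With probability at least $1-1/p$, we have $\|X^T\epsilon\|_\infty\le\lambda_0/2$. On this event the argument leading to (8) applies to the Lasso, with $\bar w=\lambda_0$. It gives
$$\|\hat\beta^{[1]}-\beta\|\le\Delta:=\frac{6\sigma}{\kappa}\sqrt{\frac{q\log p}{n}}=o(b_0).$$
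Take $\delta=1/n$. Then $\sqrt{n\ell}\,\Delta=o(\lambda)$, $q\ell=o(\lambda)$ and $q\lambda=o(n\beta_{\min}^2)$. So Theorem 3 applies for large $n$. ∎

### Proof of Theorem 4

Let $H\subseteq\mathbb R^n$ be a subspace of dimension $d$. Choose a finite set of unit vectors in $H$ such that every unit vector of $H$ has inner product at least $1-1/d$ with one of them. Multiply them by $\sqrt n$ to form the columns of $X$. Since $\|P_H\epsilon\|=(1+o_P(1))\sigma\sqrt d$, the set $A$ is nonempty with probability tending to one.

*The scores.* Suppose $A\ne\emptyset$, and let $r=P_H\epsilon-X\hat\beta^{[1]}$. For $j\in A$, the optimality conditions give
$$\lambda_0=s_jX_j^Tr=\max_i|X_i^Tr|\ge\sqrt n\,(1-1/d)\|r\|.$$
So $\|r\|=o(\sigma\sqrt d)$, and each $s_jX_j/\sqrt n$ lies within $\sqrt{2/d}$ of $r/\|r\|$. Consequently,
$$n(1-4/d)\le s_is_jX_i^TX_j\le n\qquad(i,j\in A).\tag{12}$$
Put $\tau=\sum_jt_j$. By (12), $\|X\hat\beta^{[1]}\|=(1+o(1))\sqrt n\,\tau$. Since $P_H\epsilon=X\hat\beta^{[1]}+r$, we get $\tau=(1+o_P(1))\sigma\sqrt{d/n}$. Using (12) again,
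$$s_jX_j^T\epsilon=\lambda_0+(1+O(1/d))\,n\tau=(1+o_P(1))\,\sigma\sqrt{nd},$$
uniformly in $j\in A$.

*Upper bound on the coefficients.* We have $|A|\le d$. Theorem 1(i) gives $\max_{j\in A}|X_j^T\xi|=O_P(\sigma\sqrt{n\log d})$. Hence $s_jX_j^T\nu=(1+o_P(1))\sigma\sqrt{nd}$ uniformly in $j\in A$. Theorem 1(ii) gives $\max_jt_j|X_j^T\nu|\le\sigma^2(\log d+O_P(1))$. Dividing proves the upper bound.

*Lower bound on the coefficients.* By Proposition 1, the conditional density of $t$ is proportional to
$$\exp\big\{-(\|X_A(s\circ t)\|^2+2\lambda_0\tau)/(2\sigma^2)\big\}.$$
For fixed $\tau$, (12) shows that the exponent varies by at most $2n\tau^2/(d\sigma^2)$. This is at most 4 with probability tending to one. For such $\tau$, the law of $t/\tau$ given $(A,s,\tau)$ has density at most $e^4$ relative to the uniform law on the simplex.

Under the uniform law, the coordinates are the spacings of $|A|-1$ uniform points in $[0,1]$. Adding points can only reduce the largest spacing. With $d$ spacings, the largest is distributed as $\max_iE_i/\sum_iE_i$ for $d$ independent standard exponential variables, and this is $(1+o_P(1))(\log d)/d$. Therefore
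$$P\big(\max_jt_j<(1-\eta)\tau(\log d)/d\big)\to0$$
for each $\eta>0$. This is the lower bound.

Finally, $\hat\beta^{[2]}=0$ if and only if $t_j|X_j^T\epsilon|\le\lambda$ for all $j\in A$. The last claim follows. ∎

### Proof of Theorem 5

*The design.* Let $d=\lfloor n^{c_1}/\log3\rfloor$, $h=\sqrt{d/n}$ and
$$H=\{(x,-x,0):x\in\mathbb R^d\}\subset\mathbb R^n.$$
For each nonzero $z\in\{-1,0,1\}^d$, let $Z_z$ be $(z,-z,0)$ rescaled to have norm $\sqrt n$. These vectors are distinct. Let $U_0,U_1$ be orthogonal centered vectors of norm $\sqrt n$, supported on the last $n-2d$ coordinates.

Put $\varrho=49/51$ and $a=10/51$, so that $\varrho^2+2a^2=1$. Define
$$X_1=U_0,\qquad X_z=\varrho U_0+aU_1+aZ_z,\qquad\mu=X_1.$$
These $p=3^d$ columns are centered and standardized. For any $v$, with $T=\sum_zv_z$,
$$\|Xv\|^2/n\ge(v_1+\varrho T)^2+a^2T^2\ge a^2v_1^2.$$
On the cone in (C.2) we have $\|v\|^2\le10v_1^2$. Thus (C.2) holds with $\kappa=a^2/10$.

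*The Lasso step.* Put $e_i=(\epsilon_i-\epsilon_{i+d})/2$ for $i\le d$. Then $e\in\{-1,0,1\}^d$ and $2\|e\|^2=(1+o_P(1))d$. With probability tending to one, $e$ is nonzero and indexes a column, and
$$P_H\epsilon=(e,-e,0)=(1+o_P(1))\,hZ_e.$$
Also $U_0^T\epsilon$ and $U_1^T\epsilon$ are $O_P(\sqrt n)$. Least squares on $(X_1,X_e)$ therefore gives
$$b^{\rm ols}_1=1+O_P(h),\qquad b^{\rm ols}_e=\frac{(X_e-\varrho X_1)^T\epsilon}{2a^2n}=(2.55+o_P(1))h.$$

Subtract $\lambda_0/\{n(1+\varrho)\}=2.04\sqrt{\log3}\,h$ from both coordinates, and call the result $b$. Since $2.13<2.04\sqrt{\log3}<2.14$, with probability tending to one
$$b_1\ge1/2,\qquad0.4h\le b_e\le0.5h.$$
The residual $r=y-X_1b_1-X_eb_e$ satisfies $X_1^Tr=X_e^Tr=\lambda_0$. Moreover, $P_Hr=P_H\epsilon-ab_eZ_e=\theta Z_e$, where $0<\theta<h$ with probability tending to one. For $z\ne e$,
$$X_z^Tr=\lambda_0-a\theta\,(n-Z_z^TZ_e)\in(0,\lambda_0),$$
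because $2anh<\lambda_0$. Hence $b$ is the unique Lasso solution.

*The later steps.* Suppose an iterate $b$ has support $\{1,e\}$, with $b_1\ge1/2$ and $b_e\ge0.4h$. The vector
$$b^{\rm ols}-\lambda G^{-1}(1/b_1,\,1/b_e)^T$$
differs from $b^{\rm ols}$ by $O\{\lambda/(nh)\}=O(h\lambda/d)=o(h)$, uniformly over such $b$. Its coordinates are positive, so it satisfies the optimality conditions and is the next iterate. It again satisfies both lower bounds.

By induction, on a single event of probability tending to one, $\hat\beta^{[k]}_e\ge2h\ge\sqrt{\log p/n}$ for all $k\ge2$. ∎
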